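# Which Locally Private Randomizers Can Be Bought? A Sharp Maximal Leakage Threshold for Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—An untrusted principal pays individuals for noisy reports of data that she cannot verify. Each individual chooses her own randomizer and bears a convex cost of its local differential privacy level. For correlated private bits, randomized response at any level can be made an equilibrium. We ask which randomizers can be bought when the data take $k$ values.**

**We prove that, whatever the payments, an equilibrium strategy with level $\epsilon$ has maximal leakage at most $\ln\Lambda(\epsilon)$ for an explicit function $\Lambda$. For a linear cost, $\Lambda(\epsilon)=(e^\epsilon-1)/\epsilon$. The bound is sharp on large alphabets. Suppose that the joint distribution of two individuals' data is a nonsingular matrix and that the principal may send private random questions. Then, for large $k$, every randomizer that meets the level and leakage constraints with a fixed margin is reproduced exactly by post-processing a strict equilibrium. For a linear cost and large $k$, the statistically optimal frequency estimation scheme cannot be bought at its own level at any price. We determine the resulting loss in worst-case squared error in the limit of large populations and then large alphabets. It is a factor that grows like $\epsilon/4$.**

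## I. Introduction

The theory of local differential privacy usually assumes that each individual runs the randomizer she is given. But the randomizer runs on her own device, and she can replace it. Wang, Ying and Zhang [1] treated this choice as strategic: an individual maximizes her expected payment minus a cost $g$ of her privacy level. For correlated private bits, they designed payments under which randomized response [2] at any prescribed level is a Nash equilibrium.

They also mention RAPPOR [3] as a deployed system that lacks such incentives. RAPPOR collects categorical data, for which there are many inequivalent randomizers at each privacy level. This raises a question that does not arise for a bit. *Which of these randomizers can a principal induce, if she is willing to pay any amount?*

An example shows the difficulty. Suppose that an individual is rewarded for a correct report and uses $k$-ary randomized response with level $\xi$. She is correct with probability $e^\xi/(e^\xi+k-1)$, which is convex for $\xi<\ln(k-1)$. With a linear cost, no positive level in this range is optimal, whatever the reward. One might hope that a better payment rule avoids the problem. We show that none does, and we identify the exact obstruction on large alphabets.

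For a randomizer $Q$, let $L(Q)=\sum_y\max_sQ(y\mid s)$. Its logarithm is the *maximal leakage* of $Q$ [4]. Our results are as follows.

- **A limit for all mechanisms (Theorem 1).** Every equilibrium strategy with level $\epsilon>0$ has $L\le\Lambda(\epsilon)$. This holds for every alphabet, prior and payment rule, including rules with negative payments.
- **A matching mechanism (Theorems 2 and 3).** Every randomizer whose level and leakage lie below $\epsilon$ and $\ln\Lambda(\epsilon)$ by a fixed margin can be bought at level $\epsilon$. This requires a large alphabet, a nonsingular pairwise distribution and private random questions.
- **The statistical loss (Theorem 4).** For a class of costs that includes all powers $c\xi^p$, we find the asymptotically exact worst-case error of histogram estimation in equilibrium. For these powers, it exceeds the error with obedient individuals by a factor asymptotic to $\epsilon/(4p)$ as $\epsilon\to\infty$.

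For a linear cost, the threshold is the logarithmic mean of $1$ and $e^\epsilon$. Table I places standard randomizers on either side of it.

**Table I. Leakage of standard $\epsilon$-private randomizers as $k\to\infty$.**

| Randomizer | Limit of $L$ | Position for a linear cost |
|---|---|---|
| Randomized response on one bit | $2e^\epsilon/(e^\epsilon+1)$, the harmonic mean | below the threshold |
| Basic one-time RAPPOR [3] | $e^{\epsilon/2}$, the geometric mean | below |
| Subset selection maximizing mutual information [5] | $(e^\epsilon-1)/\epsilon$, the logarithmic mean | at the threshold |
| Subset selection minimizing squared error [5], [6] | $(e^\epsilon+1)/2$, the arithmetic mean | above |
| $k$-ary randomized response | $e^\epsilon$ | above |

## II. Related Work

In the literature on buying private data that began with Ghosh and Roth [7], the noise is usually chosen by the mechanism. This is the case in [8], where data are unverifiable, and in [9], where privacy sensitivities are private.

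The closest work lets individuals choose the noise. For binary data, Chen, Sheffet and Vadhan [10] derived randomized response as the optimal behavior of an agent with a linear privacy cost. Wang, Ying and Zhang implemented it through payments [1]. They later showed that every informative equilibrium strategy for a bit is a symmetric randomized response [11]. Akbay, Wang and Zhang [12] obtained a similar structure for binary reports under social learning. Our Theorem 1(a) extends the structural result of [11] to all finite alphabets, and our Proposition 1 extends the payment bound of [1]. To our knowledge, the leakage constraint and its converse are new. The constraint never excludes randomized response on a bit.

Our payments invert a matrix of joint probabilities, an idea from Crémer and McLean [13] that also underlies peer prediction [14]. In contracts for information acquisition with posterior-separable costs, Whitmeyer and Zhang [15] find that the principal is essentially unconstrained in what she can induce. The cost here depends on a worst-case likelihood ratio, and the conclusion is different. The convexity in our opening example is reminiscent of the nonconcavity in the value of information found by Radner and Stiglitz [16].

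With obedient individuals, staircase randomizers are optimal for many objectives [17], and subset selection is optimal for frequency estimation [5], [6], [18], [19]. We borrow three tools from work on that setting. The deviation in Theorem 1 rescales the *privacy blanket* of Balle et al. [20]. The simulation in Theorem 3 selects from a list of random candidates, as in work on compressing local randomizers [21], [22]. The lower bound in Theorem 4 is a van Trees type argument, in the spirit of [23].

## III. Model

There are $N\ge2$ players. Player $i$ holds $S_i\in[k]=\{1,\dots,k\}$. The distribution of $S=(S_1,\dots,S_N)$ is common knowledge and symmetric over players. Let $C$ be the symmetric matrix with entries
$$C_{ss'}=\mathbb P(S_i=s,\ S_j=s'),\qquad i\ne j.$$
Our positive results assume that $C$ is nonsingular. For $k=2$, $\det C$ is the covariance $D$ of [1], so this is the assumption made there.

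A *randomizer* is a channel $\sigma(x\mid s)$ from $[k]$ to a finite set. Its privacy level and its leakage factor are
$$\zeta(\sigma)=\max_{x,s,s'}\ln\frac{\sigma(x\mid s)}{\sigma(x\mid s')},\qquad L(\sigma)=\sum_x\max_s\sigma(x\mid s),$$
with $0/0=1$. Note that $1\le L(\sigma)\le e^{\zeta(\sigma)}$.

The cost function $g$ is convex and continuously differentiable, with $g(0)=0$ and $g(\xi)>0$ for $\xi>0$. Hence $g$ is strictly increasing and unbounded. We set $g(\infty)=\infty$.

A *mechanism* specifies a finite report set $\mathcal X$, a finitely supported distribution of *questions*, and payments $R_i(X,W)$. The set $\mathcal X$ contains the symbol $\perp$ for nonparticipation. The questions $W_1,\dots,W_N$ are i.i.d. and independent of $S$. The principal knows all of them, and player $i$ sees only $W_i$. A constant question gives the setting of [1]. A mechanism is *nonnegative* if all its payments are.

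After seeing $W_i=w$, player $i$ chooses a randomizer $\sigma_{i,w}$ and uses it to generate her report $X_i$. Her privacy level is evaluated given $w$, since the principal knows $w$. Given the other players' strategies, her expected payment from a randomizer $\tau$ is
$$U(\tau)=\sum_{s,x}u(s,x)\tau(x\mid s),\qquad u(s,x)=\mathbb E\big[\mathbb 1\{S_i=s\}\,R_i(x,X_{-i},W)\mid W_i=w\big].\tag{1}$$

**Definition 1.** A strategy profile is a *Nash equilibrium* if each $\sigma_{i,w}$ maximizes $U(\tau)-g(\zeta(\tau))$. It is *strict* if each maximizer is unique.

The principal may post-process the reports, so she need not induce her target randomizer literally.

**Definition 2.** A randomizer $Q$ can be *bought at level $\epsilon$* if there are a mechanism, an equilibrium in which all strategies have level at most $\epsilon$, and a randomized decoder with the following property. Applied to $(X_i,W_i)$ for any $i$, the decoder produces an output with conditional law $Q(\cdot\mid S_i)$ given $S_i$.

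Our impossibility results cover every equilibrium. Our positive results, like those of [1], exhibit one equilibrium and do not exclude others.

## IV. A Limit on Equilibrium Strategies

Throughout, $z=e^\epsilon-1$. Define
$$q^*(\epsilon)=\inf_{t\ge-\epsilon,\ t\ne0}\left[\frac1{1-e^{-t}}-\frac{g'(\epsilon)}{g(\epsilon+t)-g(\epsilon)}\right],\qquad \Lambda(\epsilon)=1+z\,q^*(\epsilon).\tag{2}$$
We call $g$ *regular* if $\Lambda$ is nondecreasing.

**Lemma 1.**

*(a) A number $q\in[0,1]$ satisfies $q\le q^*(\epsilon)$ if and only if*
$$g'(\epsilon)\,\frac{e^t-1}{q+(1-q)e^t}\le g(\epsilon+t)-g(\epsilon)\quad\text{for all }t\ge-\epsilon.\tag{3}$$
*If $q<q^*(\epsilon)$, the inequality is strict for $t\neq0$.*

*(b) We have $0<q^*(\epsilon)\le1$ and $z/\epsilon\le\Lambda(\epsilon)\le z\,g'(\epsilon)/g(\epsilon)$. In particular, a linear cost has*
$$\Lambda(\epsilon)=\frac{e^\epsilon-1}{\epsilon},\qquad q^*(\epsilon)=\frac1\epsilon-\frac1{e^\epsilon-1}<\frac12 .$$

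*(c) Every cost $g(\xi)=c\xi^p$ with $c>0$ and $p\ge1$ is regular, and it has $q^*(\epsilon)\sim p/\epsilon$ as $\epsilon\to\infty$.*

*Proof.* See Appendix A. □

For a randomizer $\sigma$ with level $\epsilon>0$, put $q(\sigma)=(L(\sigma)-1)/z$. For binary or $k$-ary randomized response, this is the probability of a false report.

**Theorem 1.** *Let $\sigma$ be a strategy used in a Nash equilibrium of any mechanism, and let $\epsilon=\zeta(\sigma)$. Then $\epsilon<\infty$. If $\epsilon>0$, then:*

*(a) every report $x$ satisfies $\max_s\sigma(x\mid s)=e^\epsilon\min_s\sigma(x\mid s)$;*

*(b) $q(\sigma)\le q^*(\epsilon)$, that is, $L(\sigma)\le\Lambda(\epsilon)$.*

*Proof.* The player can scale up or down the part of her randomizer that ignores her datum. Along this family of deviations, her payment is a logistic function of her level, with a shape determined by $q(\sigma)$ alone. The details are in Appendix B. □

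The principal controls the height of this logistic curve but not its shape, which is why larger payments do not help. For example, ternary randomized response with $\epsilon=1$ has $L=3e/(e+2)>1.72$. A linear cost allows only $\Lambda(1)=e-1<1.72$. No mechanism induces this strategy.

The restriction depends on how fast the cost grows. It disappears for $g(\xi)=e^\xi-1$, where (2) gives $q^*=1$.

## V. A Payment Mechanism That Attains the Limit

A *design of density* $f\in(0,1)$ consists of a set $\mathcal X_0$ of $b$ reports and subsets $A_1,\dots,A_k\subset\mathcal X_0$, each of size $fb$. It is *balanced* if there is a probability vector $\pi$ with positive entries such that
$$\sum_{s:\,x\in A_s}\pi_s=f\quad\text{for every }x\in\mathcal X_0.\tag{4}$$
It is *rigid* if the indicator vectors $\mathbf 1_{A_s}$ span $\mathbb R^{\mathcal X_0}$. The strategy prescribed by the design is
$$\sigma_A(x\mid s)=\frac{1+z\,\mathbb 1\{x\in A_s\}}{b(1+zf)},\qquad x\in\mathcal X_0.\tag{5}$$
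For a balanced design, this strategy has level $\epsilon$, and
$$L(\sigma_A)=\frac{e^\epsilon}{1+zf},\qquad q:=q(\sigma_A)=\frac{1-f}{1+zf}.\tag{6}$$

*The payment mechanism:*

1) Each player's question specifies a balanced design $(A,\pi)$. All questions have the same $\mathcal X_0$ and $f$.
2) Each player sends a report in $\mathcal X_0\cup\{\perp\}$. The report $\perp$ is paid zero.
3) Each player $i$ has a fixed peer $j\ne i$. If $X_i\neq\perp$, then, with $(A,\pi)$ denoting her own design, she is paid
$$R_i=c_0+\frac{g'(\epsilon)}{q(1-q)}\sum_{s:\,X_i\in A_s}\pi_s\,\big(C^{-1}\hat{\mathbf e}(X_j,W_j)\big)_s.\tag{7}$$

### A. Payment Parameterization

Let $\mathbf e_s$ be the $s$th unit vector. The function $\hat{\mathbf e}$ is chosen so that, when player $j$ follows (5),
$$\mathbb E[\hat{\mathbf e}(X_j,W_j)\mid S_j=s]=\mathbf e_s\quad\text{for all }s,\tag{8}$$
and $\hat{\mathbf e}(\perp,w)=0$. Such a function exists exactly when the $k$ conditional laws of $(X_j,W_j)$ given $S_j$ are linearly independent. The constant $c_0\ge0$ is arbitrary, and a large enough $c_0$ makes the mechanism nonnegative.

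The basic example is *subset selection* with size $1\le d<k$. It needs no questions. The reports are the $d$-subsets $T\subset[k]$, and $A_s=\{T:s\in T\}$. Here $f=d/k$, the vector $\pi$ is uniform, and
$$q=q_d:=\frac{k-d}{de^\epsilon+k-d},\qquad \hat{\mathbf e}(T)=\frac{\mathbf 1}{k}+\frac{k-1}{k(1-q-f)}\,(\mathbf 1_T-f\mathbf 1).\tag{9}$$
Equation (8) follows from symmetry and $\mathbb P(s\in T\mid S_j=s)=1-q$. The case $d=1$ is $k$-ary randomized response.

### B. Nash Equilibrium

**Theorem 2.** *Suppose that $C$ is nonsingular, (8) holds and $q\le q^*(\epsilon)$. Then the strategies (5) form a Nash equilibrium of the mechanism (7), and each player's expected payment is $c_0+g'(\epsilon)/q$. If $q<q^*(\epsilon)$ and every design is rigid, the equilibrium is strict.*

*Proof.* See Appendix C. □

Theorems 1 and 2 settle subset selection for every alphabet size.

**Corollary 1.** *Let $C$ be nonsingular. Subset selection with size $d$ and level $\epsilon$ is an equilibrium strategy of some mechanism if and only if $q_d\le q^*(\epsilon)$.*

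For a bit, the condition always holds. Indeed, $q_1=1/(e^\epsilon+1)\le1/\epsilon-1/z\le q^*(\epsilon)$, because $\epsilon\le\sinh\epsilon$.

### C. The Randomizers That Can Be Bought

A general randomizer need not be a balanced design, or even satisfy Theorem 1(a). Nevertheless, on large alphabets, leakage is the only obstruction.

**Theorem 3.** *Fix $\epsilon>0$.*

*(a) If $g$ is regular, every randomizer $Q$ that can be bought at level $\epsilon$ satisfies $\zeta(Q)\le\epsilon$ and $L(Q)\le\Lambda(\epsilon)$.*

*(b) For every $\eta>0$ there is $k_0=k_0(\epsilon,\eta)$ with the following property. If $k\ge k_0$ and $C$ is nonsingular, then every randomizer $Q$ on $[k]$ with*
$$\zeta(Q)\le\epsilon-\eta,\qquad L(Q)\le e^{-\eta}\Lambda(\epsilon)$$
*can be bought at level $\epsilon$, by a nonnegative mechanism and in a strict equilibrium.*

*Proof.* For (b), each question labels a short list of reports with random outputs of $Q$. A few randomly chosen data values serve as *anchors*, which make the design balanced and rigid. The distortion caused by the anchors and by the finite list is an exact contraction toward a fixed distribution, so it can be cancelled in advance. See Appendix D. □

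The bound $k_0$ does not depend on $N$, the prior, the cost or the output alphabet of $Q$.

As an example, basic one-time RAPPOR with level $\epsilon_0$ flips each bit of $\mathbf e_s$ with probability $1/(e^{\epsilon_0/2}+1)$. Each output probability is $e^{\pm\epsilon_0/2}$ times its value on the all-zero input, so $L\le e^{\epsilon_0/2}<(e^{\epsilon_0}-1)/\epsilon_0$. Thus, for every cost in our model, nonsingular $C$ and large $k$, RAPPOR can be bought at any fixed level above $\epsilon_0$. Other randomizers require a substantially higher level.

**Corollary 2.** *Let $g$ be linear and $\epsilon_0>0$, and let $\epsilon_1$ solve $(e^{\epsilon_1}-1)/\epsilon_1=e^{\epsilon_0}$.*

*(a) If $\epsilon>\epsilon_1$, then for all large $k$ and nonsingular $C$, every randomizer with level at most $\epsilon_0$ can be bought at level $\epsilon$.*

*(b) If $\epsilon<\epsilon_1$, then for all large $k$, $k$-ary randomized response with level $\epsilon_0$ cannot be bought at level $\epsilon$.*

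*Proof.* In (a), $L(Q)\le e^{\epsilon_0}<\Lambda(\epsilon)\le e^\epsilon$, so Theorem 3(b) applies. In (b), $L=ke^{\epsilon_0}/(e^{\epsilon_0}+k-1)\to e^{\epsilon_0}>\Lambda(\epsilon)$, so Theorem 3(a) applies. □

The required level satisfies $\epsilon_1\sim2\epsilon_0$ as $\epsilon_0\to0$, and $\epsilon_1=\epsilon_0+\ln\epsilon_0+o(1)$ as $\epsilon_0\to\infty$.

### D. Estimation Accuracy

The analogue of the proportion estimated in [1] is the histogram $\bar S=\frac1N\sum_i\mathbf e_{S_i}$. Put
$$J(q)=q(1-q)\frac{(e^\epsilon-1)^2}{e^\epsilon},\qquad \mathcal E(q)=\frac{k-1}{k}\left(\frac{k-1}{J(q)}-1\right),\qquad \bar q=\min\{q^*(\epsilon),\tfrac12\}.$$

**Theorem 4.** *Fix $k$ and $\epsilon>0$.*

*(a) Suppose that $C$ is nonsingular and $q_d\le q^*(\epsilon)$. In the subset selection equilibrium, $\hat\mu=\frac1N\sum_i\hat{\mathbf e}(X_i)$ satisfies*
$$\mathbb E\|\hat\mu-\bar S\|_2^2=\mathcal E(q_d)/N.$$

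*(b) Suppose that $g$ is regular. Draw $\theta$ from the Dirichlet distribution with all parameters $\sqrt N$, and draw the $S_i$ i.i.d. from $\theta$. For every mechanism, every equilibrium with levels at most $\epsilon$, and every estimator $\hat\mu(X,W)$,*
$$\mathbb E\|\hat\mu-\bar S\|_2^2\ge\big(\mathcal E(\bar q)-o(1)\big)/N\quad\text{as }N\to\infty.$$
*The $o(1)$ term is uniform over mechanisms, equilibria and estimators.*

*Proof.* See Appendix E. □

The prior in (b) has $C=\mathbb E[\theta\theta^{\mathsf T}]$, which is nonsingular. As $k\to\infty$, we can choose $d$ with $q_d\le\bar q$ and $q_d\to\bar q$, so the two bounds match. Letting $N\to\infty$ and then $k\to\infty$, the best equilibrium error under the worst nonsingular prior is therefore asymptotic to
$$\frac kN\cdot\frac{4e^\epsilon}{(e^\epsilon-1)^2}\cdot\frac1{4\bar q(1-\bar q)}.\tag{10}$$

The first two factors are the optimal error with obedient individuals [6], [18], attained at $q=1/2$. The last factor is the loss due to incentives. It exceeds $1$ for every $\epsilon>0$ when the cost is linear. For the cost $c\xi^p$, it is asymptotic to $\epsilon/(4p)$ as $\epsilon\to\infty$.

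For a linear cost, the optimal density is $f=(\epsilon e^\epsilon-z)/z^2$, by (6). This is exactly the density that maximizes mutual information in [5, Theorem 2.1]. A principal who minimizes squared error is thus forced to use the randomizer designed for mutual information.

### E. Payments in the High Quality Regime

Call payments *interim nonnegative* if $u(s,x)\ge0$ in (1) for all $s,x$. Nonnegative mechanisms have this property.

**Proposition 1.** *If payments are interim nonnegative, an equilibrium strategy $\sigma$ with level $\epsilon>0$ earns in expectation at least $g'(\epsilon)/q(\sigma)\ge g'(\epsilon)/q^*(\epsilon)$. Under the assumptions of Theorem 2, the mechanism (7) with $c_0=0$ is interim nonnegative and attains the first bound.*

*Proof.* Use the notation of Appendix B. Since $\sigma(x\mid s)\le L\nu(x)$ and $u\ge0$, we have $U(\sigma)\le L\,U(\nu)$. Hence $\Delta\le(1-1/L)U(\sigma)$. Substituting $\Delta=g'(\epsilon)z/L$ and $L-1=zq(\sigma)$ gives the bound. Attainment follows from Theorem 2 and (12). □

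For a bit, this is the bound $g'(\epsilon)(e^\epsilon+1)$ per player from [1]. On large alphabets, $q_d$ can approach $q^*(\epsilon)$, and for power costs $g'(\epsilon)/q^*(\epsilon)\sim g(\epsilon)$ as $\epsilon\to\infty$. So in the limit, the most accurate randomizer that can be bought is also the cheapest at its level, and its price is close to the privacy cost itself. This attainment allows individual realized payments to be negative.

## VI. Conclusion

When individuals choose their own randomizers and pay for their privacy level, payments cannot induce every locally private behavior. We derived a bound on maximal leakage that holds in every equilibrium, showed that it is sharp on large alphabets, and computed its effect on histogram estimation.

Three questions remain open. For small $k$, we have an exact criterion for subset selection but not for general randomizers. We have not minimized the constant $c_0$ needed to make all realized payments nonnegative. Finally, our bound assumes that a player chooses her randomizer after seeing her question, and we have not studied players who can commit to a level beforehand.

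## Appendix A: Proof of Lemma 1

(a) For $t\ne0$, both sides of (3) have the sign of $t$. Taking reciprocals turns (3) into
$$\frac1{1-e^{-t}}-q\ge\frac{g'(\epsilon)}{g(\epsilon+t)-g(\epsilon)},$$
and the same equivalence holds for strict inequalities.

(b) Let $\psi(t)=\frac1{1-e^{-t}}-\frac1t$, with $\psi(0)=\frac12$. This is the mean of the density on $[0,1]$ proportional to $r\mapsto e^{tr}$, and $\psi'(t)$ is its variance. Hence $0<\psi'\le\psi$.

Convexity gives $g'(\epsilon)/(g(\epsilon+t)-g(\epsilon))\le1/t$ for both signs of $t$. So the bracket in (2) is at least
$$\psi(t)\ge\psi(-\epsilon)=1/\epsilon-1/z>0.$$
At $t=-\epsilon$ the bracket equals $g'(\epsilon)/g(\epsilon)-1/z$, and as $t\to\infty$ it tends to $1$. These facts and $\psi(-\epsilon)<\psi(0)$ prove (b).

(c) With $t=\epsilon v$, the bracket is $\psi(\epsilon v)+\omega(v)/\epsilon$, where $\omega(v)=\frac1v-\frac p{(1+v)^p-1}\ge0$. Thus
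$$\Lambda(\epsilon)-1=\inf_{v\ge-1,\,v\ne0}\Big[(e^\epsilon-1)\psi(\epsilon v)+\frac{e^\epsilon-1}{\epsilon}\,\omega(v)\Big].$$
The second term is nondecreasing in $\epsilon$. The logarithmic derivative of the first is $e^\epsilon/z+v\psi'/\psi>0$. So $g$ is regular.

For $v\ge-1/p$, the bracket in (2) is at least $\psi(-\epsilon/p)=p/\epsilon-1/(e^{\epsilon/p}-1)$. For $-1\le v\le-1/p$, it equals
$$\frac p{\epsilon\,(1-(1+v)^p)}-\frac1{e^{-\epsilon v}-1},$$
which obeys the same lower bound. Part (b) gives $q^*\le p/\epsilon$, so $q^*\sim p/\epsilon$. □

## Appendix B: Proof of Theorem 1

Payments are bounded and constant reports cost nothing, so $\epsilon<\infty$. Assume $\epsilon>0$.

(a) Suppose that $\max_s\sigma(x\mid s)<e^\epsilon\min_s\sigma(x\mid s)$ for some $x$. Let $\delta_x$ be the strategy that always reports $x$. For small $\lambda>0$, the channel $\tau=(\sigma-\lambda\delta_x)/(1-\lambda)$ is a randomizer with level at most $\epsilon$. Optimality of $\sigma$ gives $U(\tau)\le U(\sigma)$ and $U(\delta_x)\le U(\sigma)-g(\epsilon)<U(\sigma)$. This contradicts $U(\sigma)=(1-\lambda)U(\tau)+\lambda U(\delta_x)$.

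(b) Write $L=L(\sigma)$ and $q=q(\sigma)$. Let $m(x)=\min_s\sigma(x\mid s)$ and $M=\sum_xm(x)\in(0,1)$. The distribution $\nu=m/M$ is a strategy that ignores the datum. Put $\Delta=U(\sigma)-U(\nu)$. By (a),
$$e^\epsilon M=L,\qquad e^\epsilon(1-M)=(1-q)z.$$

For $t\ge-\epsilon$, let $r=(e^{\epsilon+t}-1)/z\ge0$ and
$$\sigma_t=\frac{m+r(\sigma-m)}{M+r(1-M)}.$$
This is a randomizer with level $\ln(1+rz)=\epsilon+t$, and $\sigma_0=\sigma$. By linearity of $U$ and the identity $r-1=e^\epsilon(e^t-1)/z$,
$$U(\sigma_t)-U(\sigma)=\frac{(r-1)M\,\Delta}{1+(r-1)(1-M)}=\frac{\Delta L}{z}\cdot\frac{e^t-1}{q+(1-q)e^t}.\tag{11}$$

Optimality requires (11) to be at most $g(\epsilon+t)-g(\epsilon)$ for every $t\ge-\epsilon$. The two sides agree at the interior point $t=0$, so their derivatives agree there. This gives $\Delta L/z=g'(\epsilon)$. The requirement is now exactly (3), and Lemma 1(a) yields $q\le q^*(\epsilon)$. □

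## Appendix C: Proof of Theorem 2

Fix player $i$ and her question, and let the others follow (5). Put $K=g'(\epsilon)/(q(1-q))$. By (8) and the independence of the questions and the players' coins,
$$\mathbb E\big[\mathbb 1\{S_i=s\}\,C^{-1}\hat{\mathbf e}(X_j,W_j)\mid W_i\big]=C^{-1}C\mathbf e_s=\mathbf e_s.$$
Therefore $u(s,\perp)=0$, and
$$u(s,x)=c_0\,\mathbb P(S_i=s)+K\pi_s\mathbb 1\{x\in A_s\},\qquad x\in\mathcal X_0.\tag{12}$$

Let $\tau$ have level $\xi<\infty$. For $x\in\mathcal X_0$, define
$$h_x=\sum_{s:\,x\in A_s}\pi_s\tau(x\mid s),\qquad l_x=\sum_{s:\,x\notin A_s}\pi_s\tau(x\mid s).$$
By (4), $h_x/f$ and $l_x/(1-f)$ are averages of the numbers $\tau(x\mid s)$. Hence $h_x/f\le e^\xi l_x/(1-f)$, which means
$$h_x\le\phi(\xi)(h_x+l_x),\qquad\phi(\xi)=\frac{fe^\xi}{fe^\xi+1-f}.$$
Since $\sum_x(h_x+l_x)\le1$, we get $U(\tau)\le c_0+K\phi(\xi)$. The strategy $\sigma_A$ attains this bound at $\xi=\epsilon$, where $\phi(\epsilon)=1-q$. Its payment is thus $c_0+g'(\epsilon)/q$. Moreover,
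$$K\big(\phi(\epsilon+t)-\phi(\epsilon)\big)=g'(\epsilon)\,\frac{e^t-1}{q+(1-q)e^t}.$$
By Lemma 1(a), no deviation is profitable.

Now suppose that $q<q^*(\epsilon)$ and the design is rigid. A best response $\tau$ must have level $\epsilon$ and must attain equality in all the bounds above. As $\pi$ is positive, $\tau$ never reports $\perp$, and
$$\tau(x\mid s)=m(x)\big(1+z\,\mathbb 1\{x\in A_s\}\big)$$
for some vector $m$. Each row sums to $1$, so $\langle m,\mathbf 1_{A_s}\rangle$ does not depend on $s$. All the $A_s$ have the same size, so $m$ minus a suitable constant vector is orthogonal to every $\mathbf 1_{A_s}$. By rigidity, $m$ is constant, and $\tau=\sigma_A$. □

## Appendix D: Proof of Theorem 3

(a) If $\kappa$ is the decoder, then
$$Q(y\mid s)=\sum_{w,x}\mathbb P(W_i=w)\,\sigma_{i,w}(x\mid s)\,\kappa(y\mid x,w).$$
This gives $\zeta(Q)\le\epsilon$ and $L(Q)\le\sum_w\mathbb P(W_i=w)L(\sigma_{i,w})$. A strategy with level zero has $L=1$. For the others, apply Theorem 1 and regularity.

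(b) Put $h=\eta/3$ and $L=L(Q)$. Discard the outputs that $Q$ never produces, and define
$$\nu(y)=\frac{\max_sQ(y\mid s)}{L},\qquad\rho_s(y)=\frac{Q(y\mid s)}{\nu(y)}\in[e^{3h-\epsilon}L,\ L].$$

*Step 1: Parameters.* Let $\beta>0$ be the minimum of $f(1-f)$ over those $f$ for which $e^\epsilon/(1+zf)\in[e^h,e^{\epsilon-h}]$. Choose a prime $b\ge z/h$ and then $k_0>b$, both large enough that $4b\beta>1$ and
$$\Big(1-\frac1{2\sqrt{b\beta}}\Big)\Big(1-\frac b{k_0}\Big)\ge\frac1{1+he^{-2\epsilon}}.\tag{13}$$
These choices depend only on $\epsilon$ and $\eta$.

As $d$ runs from $0$ to $b$, the number $e^\epsilon/(1+zd/b)$ decreases from $e^\epsilon$ to $1$. Its logarithm moves in steps of at most $z/b\le h$. Since $1\le L\le e^{\epsilon-3h}$, there is $0<d<b$ such that, with $f=d/b$,
$$\ell:=\frac{e^\epsilon}{1+zf}\in[e^hL,e^{2h}L]\subset[e^h,e^{\epsilon-h}].$$
Then $\ell<\Lambda(\epsilon)$, so $q<q^*(\epsilon)$ by (6). Also $\rho_s(y)\in[e^{h-\epsilon}\ell,\ e^{-h}\ell]$.

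Let $n$ be binomial with parameters $b$ and $f$, and set
$$\delta=\frac{\mathbb E|n-d|}{2bf(1-f)}\le\frac1{2\sqrt{b\beta}},\qquad\gamma=(1-\delta)\Big(1-\frac bk\Big),\qquad\tilde\rho_s=1+\frac{\rho_s-1}{\gamma}.$$
By (13) and $|\rho_s-1|\le e^\epsilon$, we have $|\tilde\rho_s-\rho_s|\le he^{-\epsilon}$. The values of $\rho_s$ are at least this far from both ends of $[e^{-\epsilon}\ell,\ell]$, so $\tilde\rho_s$ takes values in that interval. Its mean under $\nu$ is $1$. We can therefore write
$$\tilde\rho_s(y)=\frac{1+z\,a_s(y)}{1+zf},\qquad0\le a_s(y)\le1,\qquad\sum_y\nu(y)a_s(y)=f.$$

*Step 2: The question.* Let $\mathcal X_0=\mathbb Z_b$. A question records the following random choices.

1) Draw labels $Y_x$, $x\in\mathbb Z_b$, i.i.d. from $\nu$.
2) For each $s$, form a set $B_s$ by including each $x$ independently with probability $a_s(Y_x)$. Delete uniformly random members, or add uniformly random nonmembers, until the set has size $d$. Call the result $A_s$.
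3) Independently draw a uniform injection $\iota:\mathbb Z_b\to[k]$. Its values are the anchors. Replace $A_{\iota(x)}$ by the window $\{x,x+1,\dots,x+d-1\}$.

The decoder maps the report $x$ to its label $Y_x$.

*Step 3: The design is rigid and balanced.* The indicator vectors of the windows form a circulant matrix. Its eigenvalues are $1+\omega+\dots+\omega^{d-1}$, where $\omega^b=1$. None vanishes, because $b$ is prime and $0<d<b$. So the design is rigid.

Give every non-anchor the weight $\pi_0$, and solve (4) for the weights of the anchors. The solution is unique and continuous in $\pi_0$, and at $\pi_0=0$ every anchor has weight $1/b$. For small $\pi_0>0$, all weights are therefore positive. Summing (4) over $x$ shows that they add to $1$.

*Step 4: Condition (8) can be met.* Let $\sigma_w$ be the strategy (5) for question $w$. Suppose that $\sum_s\lambda_s\sigma_w(\cdot\mid s)=0$ for every possible question $w$. Given $s\ne s'$, take a question $w$ with $\iota(0)=s$ and $\iota(1)=s'$. Let $w'$ be the question in which these two values of $\iota$ are exchanged. Subtracting the two equations gives
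$$(\lambda_s-\lambda_{s'})\big(\sigma_w(\cdot\mid s)-\sigma_w(\cdot\mid s')\big)=0.$$
The two windows differ, so $\lambda_s=\lambda_{s'}$. Summing any of the equations over reports gives $\sum_s\lambda_s=0$, so $\lambda=0$. The conditional laws are linearly independent, and $\hat{\mathbf e}$ exists. By Theorem 2, the prescribed strategies form a strict equilibrium of a nonnegative mechanism.

*Step 5: The decoded output has law $Q$.* Fix $s$ and $y$, and let $F=\frac1b\sum_{x\in A_s}\mathbb 1\{Y_x=y\}$. If $s$ is an anchor, the conditional mean of $F$ is $f\nu(y)$.

Suppose that $s$ is not an anchor. The size of $B_s$ is distributed as $n$ and has mean $d$. So the expected numbers of deletions and of additions both equal $\frac12\mathbb E|n-d|=b\delta f(1-f)$. Given $B_s$, labels inside it have law $\nu a_s/f$, and labels outside it have law $\nu(1-a_s)/(1-f)$. The conditional mean of $F$ is therefore
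$$\nu(y)\big[a_s(y)-\delta(1-f)a_s(y)+\delta f(1-a_s(y))\big]=\nu(y)\big[f+(1-\delta)(a_s(y)-f)\big].$$

Since $s$ is an anchor with probability $b/k$, we obtain $\mathbb EF=\nu(y)[f+\gamma(a_s(y)-f)]$. By (5), the decoder outputs $y$ with probability
$$\frac{\nu(y)+z\,\mathbb EF}{1+zf}=\nu(y)\big[1+\gamma(\tilde\rho_s(y)-1)\big]=\nu(y)\rho_s(y)=Q(y\mid s).\qquad\square$$

## Appendix E: Proof of Theorem 4

Norms are Euclidean.

(a) With $f=d/k$ and $q=q_d$, we have
$$1-q-f=\frac{zf(1-f)}{1+zf},\qquad\text{so}\qquad\frac{(1-q-f)^2}{f(1-f)}=J(q).$$
Since $\|\mathbf 1_T-f\mathbf 1\|^2=kf(1-f)$, equation (9) gives $\|\hat{\mathbf e}(T)-\mathbf 1/k\|^2=(k-1)^2/(kJ(q))$. By unbiasedness, $\mathbb E[\|\hat{\mathbf e}(X_i)-\mathbf e_s\|^2\mid S_i=s]=\mathcal E(q)$ for every $s$. Given $S$, the $N$ errors are independent and centered, which proves (a).

(b) We first bound the information in one report. Let $\sigma$ be an equilibrium strategy with level at most $\epsilon$, and let $\theta$ be any distribution on $[k]$. For each report that $\sigma$ uses, put $H_x=\max_s\sigma(x\mid s)$ and $P_x=\sum_s\theta_s\sigma(x\mid s)$. A random variable with values in $[e^{-\epsilon}H_x,H_x]$ and mean $P_x$ has variance at most $(H_x-P_x)(P_x-e^{-\epsilon}H_x)$. Hence, with $L=L(\sigma)$,
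$$\sum_{x,s}\frac{\theta_s(\sigma(x\mid s)-P_x)^2}{P_x}\le(1+e^{-\epsilon})L-1-e^{-\epsilon}\sum_x\frac{H_x^2}{P_x}\le(L-1)(1-e^{-\epsilon}L)\le J(\bar q).\tag{14}$$
The second inequality uses $\sum_xH_x^2/P_x\ge L^2$, by Cauchy–Schwarz. For the third, Theorem 1 and regularity give $L=1+zq$ with $0\le q\le q^*(\epsilon)$, and the preceding expression equals $J(q)$.

Let $a=\sqrt N$ and $O=(X,W)$. The Dirichlet prior satisfies $\mathbb E\|\theta-\mathbf 1/k\|^2\le1/(ka)$. Define
$$V=N(\bar S-\theta)+ka(\mathbf 1/k-\theta).$$
The posterior mean of $\theta$ given $S$ is $(N\bar S+a\mathbf 1)/(N+ka)$, and $O$ is independent of $\theta$ given $S$. Thus $\mathbb E[V\mid S,O]=0$. Also,
$$\Gamma:=\mathbb E\|V\|^2=N\,\mathbb E(1-\|\theta\|^2)+k^2a^2\,\mathbb E\|\theta-\mathbf 1/k\|^2=N(1-1/k)+o(N).$$

Let $G=N(\hat\mu-\bar S)+V$. The terms in $\bar S$ cancel, so $G$ is a function of $(O,\theta)$. Since $\mathbb E[V\mid S,O]=0$,
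$$\mathbb E\langle G,V\rangle=\Gamma,\qquad\mathbb E\|G\|^2=N^2\,\mathbb E\|\hat\mu-\bar S\|^2+\Gamma.$$
With $Z=\mathbb E[V\mid O,\theta]$, we have $\Gamma=\mathbb E\langle G,Z\rangle$. Cauchy–Schwarz then gives
$$N^2\,\mathbb E\|\hat\mu-\bar S\|^2\ge\frac{\Gamma^2}{\mathbb E\|Z\|^2}-\Gamma.\tag{15}$$

Finally, $Z=\sum_iZ_i+ka(\mathbf 1/k-\theta)$, where $Z_i=\mathbb E[\mathbf e_{S_i}\mid X_i,W_i,\theta]-\theta$. Given $\theta$, the $Z_i$ are independent and centered. When player $i$ uses $\sigma$ and reports $x$, the $s$th coordinate of $Z_i$ is $\theta_s(\sigma(x\mid s)-P_x)/P_x$. So (14) gives $\mathbb E[\|Z_i\|^2\mid\theta]\le J(\bar q)\max_s\theta_s$. As $\mathbb E\max_s\theta_s\le1/k+(ka)^{-1/2}$,
$$\mathbb E\|Z\|^2\le NJ(\bar q)\big(1/k+(ka)^{-1/2}\big)+ka=NJ(\bar q)/k+o(N).$$
Substituting into (15) yields $N\,\mathbb E\|\hat\mu-\bar S\|^2\ge\mathcal E(\bar q)-o(1)$. None of the error terms depends on the mechanism, the equilibrium or the estimator. □
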